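# The Price of Ignoring Less Useful Patterns: Sharp Multiplicity Exponents for Threshold Procedures under Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

When patterns are partially ordered by utility, one significant pattern makes all less useful patterns irrelevant. Tran, Fukuchi, Akimoto and Sakuma used this to save significance budget, assuming that the p-values of true and false null hypotheses are independent. Overlapping patterns violate that assumption. We determine the multiplicity correction needed without it, in terms of the number $k$ of patterns that the data leave undominated.

We consider procedures that report the most useful patterns above a data-dependent threshold. We work at a fixed familywise error rate (FWER), in the worst case over finite partial orders, as $k\to\infty$. The necessary and sufficient correction factor is $k^{1+o(1)}$ under independence. It is $k^{3+o(1)}$ for jointly Gaussian statistics with arbitrary unknown correlation, and $k^{3+2\sqrt2+o(1)}$ for arbitrarily dependent statistics with sub-Gaussian marginals. If only validity of the null p-values is assumed, it is $2^{k+O(\log k)}$ at levels below $1/2$. None of these factors involves the total number of patterns.

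We also find the exact first-order trade-off between the evidence needed to report a pattern and the evidence needed to ignore those below it. In the Gaussian model, one endpoint of this trade-off is optimal among all procedures, even when the correlations are known.

## 1 Introduction

Statistically significant pattern mining (SSPM) tests a large family of patterns for association with a class label while controlling the FWER. A user often wants only the most useful significant patterns, such as the cheapest effective drug combinations. Tran et al. [15] modeled this by a partial order. Their procedure, SPUR, drops every hypothesis that is less useful than a rejected one and tests the rest at a more lenient level.

Their analysis needs independence between true and false null hypotheses. As they point out, this already fails for the itemsets $\{a\}$ and $\{a,b\}$. The question left open is how much can be saved by ignoring less useful patterns when patterns overlap.

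We make the question precise as follows. Suppose that at most $k$ patterns are left undominated by the patterns with $p\le 1/F(k)$. We would like to guarantee an output at least as useful as those significant patterns. How large must $F(k)$ be? Table 1 gives the answer.

**Table 1.** Necessary and sufficient correction for threshold procedures, in the worst case over partial orders.

| Model (Section 3.2) | $F(k)$ |
|---|---|
| (I) True nulls independent of false nulls | $k^{1+o(1)}$ |
| (G) Jointly Gaussian, any correlation | $k^{3+o(1)}$ |
| (M) Sub-Gaussian marginals, any dependence | $k^{3+2\sqrt2+o(1)}$ |
| (A) Valid null p-values only (level below $1/2$) | $2^{k+O(\log k)}$ |

There are three difficulties. First, the undominated set is chosen by the data. Noise in the false nulls can steer it toward the one true null that happens to look significant. Second, that set may come from a family exponentially large in $k$, so a union bound over the family is useless. Finally, a sharp answer requires matching the exact rate at which such steering leaves visible traces in the data.

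The contributions are as follows.

- We determine, for models (I), (G) and (M), the attainable pairs of a reporting threshold and an ignoring threshold, to first order and apart from the boundary (Theorem 6.1).
- We give one procedure that attains them for all large $k$ at once and evaluates only $O(k)$ test statistics.
- The Gaussian upper bound rests on an inequality for the number of near-maxima of Lipschitz functions (Lemma A.1).
- We prove matching lower bounds. The Gaussian one is realized by Fisher's exact test on transaction data, and a special case drives the FWER of SPUR to one.
- In model (G), no procedure of any form can report at the Bonferroni threshold for $k$ tests unless it requires twice that z-score before ignoring (Theorem 6.5). Twice is also enough, to first order.

For procedures that do not use a threshold, we show only that the Gaussian exponent lies between $1.37$ and $3$.

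Sections 2 and 3 give related work and preliminaries, and Section 4 defines the problem. Section 5 presents the method and Section 6 its analysis. Section 7 treats transaction data, and Section 8 concludes. The longer proofs are in the appendices.

## 2 Related Work

Whether to correct for the candidates actually explored or for the whole search space is an old issue in SSPM. Bay and Pazzani [1] count the candidates at each level of the search, whereas Webb [16] argues for the whole space. Later methods reduce the correction through discreteness [14] or resampling [11, 12]. The closest work is SPUR [15]. Our bound for model (I) is a variant of its conditioning argument and serves only as a benchmark.

The sequential rejection principle [7] reuses the budget of rejected hypotheses under arbitrary dependence. It does not free the budget of hypotheses that are merely dropped. Focused BH [10] controls the false discovery rate after filtering, for instance to the outer nodes of a graph, but its error estimate counts all hypotheses.

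The idea of correcting only for hypotheses that were nearly selected is due to Zrnic and Fithian [17]. With the usual max-norm acceptance region, their margin grows like $\sqrt{\log m}$ for $m$ hypotheses. Their zoom correction for the winner [18] needs only marginal tail bounds, and it charges each of the $m$ candidates. Our method also counts near misses. Its margin does not depend on $m$, and we prove that the margin is optimal to first order.

Chatterjee [3] and Ding, Eldan and Zhai [5] showed that Gaussian fields have many near-maxima. Lemma A.1 is a result of that kind for nonlinear functions. Its proof combines the logarithmic Sobolev inequality [8] with a partition of unity, as in IMS localization [13]. Our Gaussian lower bound uses a tree field of the kind introduced by Derrida [4].

## 3 Preliminaries

### 3.1 Association testing and multiple testing

Let $H$ be a finite set of hypotheses, one per pattern, and let $H_0\subseteq H$ be the true nulls. Each $h$ has a statistic $Z_h$ and a nominal p-value $\bar\Phi(Z_h)$, where $\bar\Phi$ is the standard normal upper tail. A procedure reports a set $R\subseteq H$. Its FWER is $\Pr[R\cap H_0\neq\emptyset]$.

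We fix a level $\alpha\in(0,1)$ and write
$$\lambda_k=\sqrt{2\log k},\qquad z_p=\bar\Phi^{-1}(p).$$
For fixed $b>0$, the threshold $b\lambda_k$ corresponds to the p-value $k^{-b^2+o(1)}$.

### 3.2 Assumptions and the target problem classes

We consider four models.

- **(A)** $\Pr[Z_h\ge u]\le\bar\Phi(u)$ for all $h\in H_0$ and all $u$. Nothing else is assumed.
- **(I)** Model (A) holds, and the vector $(Z_h)_{h\in H_0}$ is independent of $(Z_h)_{h\notin H_0}$. This is the joint form of the assumption in [15].
- **(G)** $Z\sim N(\mu,\Sigma)$, where $\Sigma$ is any correlation matrix and $H_0=\{h:\mu_h\le0\}$.
- **(M)** For some $\mu$, both $\Pr[Z_h-\mu_h\ge u]$ and $\Pr[Z_h-\mu_h\le-u]$ are at most $e^{-u^2/2}$ for all $h$ and all $u\ge0$. Here $H_0=\{h:\mu_h\le 0\}$, and the dependence is arbitrary.

Section 7 shows that overlapping patterns fit (M) at every sample size and (G) in the large-sample limit.

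## 4 Problem Setting

### 4.1 Ordinal utility and the dominating subset

Let $\succ$ be a strict partial order on $H$. We read $h'\succ h$ as "$h'$ is more useful than $h$" and call $h'$ a *dominator* of $h$. With $\max\emptyset=-\infty$, define
$$M_h=\max_{h'\succ h}Z_{h'},\qquad U_t=\{h:M_h<t\},\qquad D_t=\{h\in U_t:Z_h\ge t\}.$$
Thus $U_t$ is the set left *undominated* at threshold $t$, and $D_t$ is the dominating subset of $\{h:Z_h\ge t\}$.

The set $U_t$ grows with $t$. By transitivity, it contains all dominators of its members.

### 4.2 Criterion for utility evaluation

Write $R\succeq S$ if every $s\in S$ has some $r\in R$ with $r\succeq s$. This is the utility comparison of [15].

**Definition 4.1 (Utility guarantee).** For $t\le T$, a procedure has the *$(k,t,T)$-guarantee* if $R\succeq D_t$ whenever $|U_T|\le k$.

Here $T$ is the evidence that allows a pattern's inferiors to be ignored, and $t$ is the evidence that must lead to a report.

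**Definition 4.2 (Threshold procedure).** A *threshold procedure* reports $R=D_{\hat t}$, where $\hat t$ is any, possibly randomized, function of the data.

The dominating subsets of the outputs of Bonferroni, Holm, Tarone–Bonferroni, Westfall–Young and SPUR have this form, ties aside.

**Definition 4.3 (Attainable pair).** A pair $0<a\le b$ is *attainable* in a model if the following holds for all large $k$. For every finite partial order, some threshold procedure has the $(k,a\lambda_k,b\lambda_k)$-guarantee and has FWER at most $\alpha$ throughout the model.

Table 1 concerns the case $t=T$.

### 4.3 Existing approaches and their limitations

Bonferroni is valid under any dependence, but its threshold grows with $|H|$. SPUR can do better under (I), but it cannot be used outside that model.

**Proposition 4.4.** In model (G), there are instances on which the dominating subset of SPUR's output contains a true null with probability tending to one.

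*Proof.* Appendix B.4.

This does not contradict [15], since these instances violate its assumption.

## 5 Proposed Method

### 5.1 Certified thresholding

Call constants $(\tau,B)$ *safe* if $\tau>1$ and
$$B\ge\tau\ \text{ in (I)},\qquad B>2\tau-\sqrt{\tau^2-1}\ \text{ in (G)},\qquad B>\tau+\sqrt2\ \text{ in (M)}.$$

> **Algorithm 1.** Input: a safe pair $(\tau,B)$ and a starting index $j_0$.
>
> For $j=j_0,j_0+1,\dots$, set $k=2^j$. If $|U_{B\lambda_k}|\le k$, return $D_{\tau\lambda_k}$.

The algorithm stops once $2^j\ge|H|$, if not earlier.

The set $U_T$ is computed by a *scan*. Fix an ordering of $H$ in which more useful hypotheses come first. Examine $h$ unless some examined dominator of $h$ has reached $T$.

The examined set is exactly $U_T$. Indeed, if some dominator of $h$ reaches $T$, then a most useful such dominator is examined. We abort the scan after $k+1$ examinations. The values found also determine $D_t$ for every $t\le T$. A run that stops at $k$ therefore evaluates $O(k)$ statistics in total.

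### 5.2 An intuitive explanation

The following heuristics explain the constants. Write $x=T-t$ and $\lambda=\lambda_k$.

In model (G), a true null reaches $t$ only as the luckiest of about $e^{t^2/2}$ candidates. If its dominators also stay below $t$, many other candidates must have come close to doing the same. Raising the bar for dominators by $x\le t$ uncovers at least about $e^{tx-x^2/2}$ of them. So $|U_T|\le k$ rules out an error once $tx-x^2/2>\lambda^2/2$. Under this constraint, $T=t+x$ is smallest at $t=2\lambda/\sqrt3$, where $T=\sqrt3\,\lambda$. This gives the exponent $3$.

In model (M), the dangerous dominator has its mean halfway between $t$ and $T$. It falls below $t$ with probability about $e^{-x^2/8}$, and it exceeds $T$ with the same probability. The product of these, summed over $k$ dominators, is small when $x>\sqrt2\,\lambda$. With $t\approx\lambda$, this gives the exponent $(1+\sqrt2)^2$.

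## 6 Theoretical Analysis

For $a\ge1$, define $\beta_I(a)=1$, $\beta_M(a)=1+\sqrt2$, and
$$\beta_G(a)=\min_{1\le\tau\le a}\Big(2\tau-\sqrt{\tau^2-1}\Big)=
\begin{cases}2a-\sqrt{a^2-1},& a\le 2/\sqrt3,\\[2pt] \sqrt3,& a\ge2/\sqrt3.\end{cases}$$

**Theorem 6.1 (Main theorem).** Consider model (I), (G) or (M), with the corresponding function $\beta$, and let $0<a\le b$.

1. If $a>1$ and $b>\beta(a)$, then $(a,b)$ is attainable.
2. If $a<1$, or if $a\ge1$ and $b<\beta(a)$, then $(a,b)$ is not attainable.

In particular, the infimum of $b^2$ over attainable pairs $(b,b)$ is $1$, $3$ and $3+2\sqrt2$ in the three models.

*Proof.* In case 1, there is a safe pair with $\tau<a$ and $B<b$. For (G) this follows by continuity, and for (I) and (M) we take $\tau$ near $1$. Theorems 6.2 and 6.3 then apply. Case 2 is Theorem 6.4. ∎

### 6.1 FWER guarantee

Define
$$e(k,t,T)=\Pr\big[\,|U_T|\le k\ \text{ and }\ D_t\cap H_0\ne\emptyset\,\big].$$
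This quantity is nonincreasing in $T$.

**Theorem 6.2 (FWER control).** The following hold for every finite partial order and every integer $k\ge1$.

1. In (I), $e(k,t,t)\le k\bar\Phi(t)$.
2. In (A), $e(k,t,t)\le2^k\bar\Phi(t)$.
3. In (M), for $0\le t\le T$,
$$e(k,t,T)\le 2k\,e^{-t^2/2}+2\sqrt k\,e^{-(T-t)^2/8}.$$
4. In (G), let $0<\eta<1$, $y>0$ and $s\ge y+2$ satisfy
$$(1-\eta)\big(s^2-(y+2)^2\big)\ge2\log k,\qquad \frac{32}{\eta^2y^2}+\frac{4\log(1+s^2/2)}{\eta y^2}\le\frac12 .$$
Then $e(k,\ s+\rho,\ 2s-y+3\rho)\le\bar\Phi(\rho)$ for all $\rho\ge0$.

Consequently, Algorithm 1 has FWER at most $\alpha$ for every safe pair, once $j_0$ exceeds a constant depending only on $\tau$, $B$ and $\alpha$.

*Proof.* Appendix A.

The lower-order terms in part 4 are large and have not been optimized. For moderate $k$, part 3 is the better bound even for Gaussian statistics.

### 6.2 Utility guarantee

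**Theorem 6.3.** Let $a>\tau$ and $b>B$, with $a\le b$. Algorithm 1 has the $(k,a\lambda_k,b\lambda_k)$-guarantee simultaneously for all $k\ge k_0$, where $k_0$ does not depend on the partial order.

*Proof.* Let $j=\lceil\log_2k\rceil$. For large $k$ we have $j\ge j_0$, $B\lambda_{2^j}\le b\lambda_k$ and $\tau\lambda_{2^j}\le a\lambda_k$. If $|U_{b\lambda_k}|\le k$, the test at stage $j$ succeeds. The algorithm thus stops by that stage, with a threshold of at most $a\lambda_k$. ∎

To retain the benefit of Tarone–Bonferroni, one can run both methods at level $\alpha/2$ and report the dominating subset of the union.

### 6.3 Lower bounds

**Theorem 6.4 (No threshold is safe).** Let $(a,b)$ be as in case 2 of Theorem 6.1. For each large $k$ there are a partial order and a distribution in the model such that, with probability tending to one,
$$|U_{b\lambda_k}|\le k\qquad\text{and}\qquad D_t\cap H_0\neq\emptyset\ \text{ for every }t\le a\lambda_k .$$
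Hence every threshold procedure with the $(k,a\lambda_k,b\lambda_k)$-guarantee has FWER tending to one, even if it knows the distribution. In model (M), all marginals can be taken exactly normal.

*Proof.* Appendix B.1.

The next two results allow arbitrary randomized procedures based on $Z$.

**Theorem 6.5 (All procedures, known correlation).** Let $1\le a<\sqrt2$ and
$$a\le b<1+\sqrt{2-a^2}-\sqrt{a^2-1}.$$
For each large $k$ there are a partial order and a correlation matrix $\Sigma$ with the following property. Every procedure with the $(k,a\lambda_k,b\lambda_k)$-guarantee has FWER $1-o(1)$ under $N(\mu,\Sigma)$ for some $\mu$.

*Proof.* Appendix B.2.

As $a\downarrow1$, both this bound and $\beta_G(a)$ tend to $2$. The factor $2$ is therefore optimal among all procedures. Taking $a=b=1.171$ shows that no procedure achieves the exponent $1.37$.

**Theorem 6.6 (Valid p-values only).** Let $\alpha<1/2$, $k\ge3$, $\bar\Phi(t)\ge k\,2^{1-k}$ and $T\ge t$. For some partial order, no procedure has both the $(k,t,T)$-guarantee and FWER at most $\alpha$ throughout model (A).

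*Proof.* Appendix B.3.

Together with Theorem 6.2(2), this gives the last row of Table 1.

## 7 Application to Transaction Data

### 7.1 Upper bounds

Take $n_1$ i.i.d. positive and $n_0$ i.i.d. negative transactions, independent of each other. Let $\hat\pi_{1h}$ and $\hat\pi_{0h}$ be the frequencies of pattern $h$ in the two classes, and put
$$Z_h=2\sqrt{\frac{n_0n_1}{n_0+n_1}}\;(\hat\pi_{1h}-\hat\pi_{0h}).$$
By Hoeffding's inequality [9], model (M) holds with $\mu_h=\mathbb E Z_h$, whatever the overlaps. A pattern independent of the label has $\mu_h=0$.

For example, fix $k=1000$ and $\alpha=0.05$. Theorem 6.2(3) allows reporting at $t=4.76$ whenever at most $1000$ patterns are undominated at $T=12.7$. Bonferroni over all itemsets on $1000$ items, with the same tail bound, needs $Z_h\ge37.3$.

Now fix $H$ and suppose that the standardized two-sample statistics converge jointly to a law in (G), with true nulls remaining null. This is the case under the usual local alternatives. Algorithm 1 makes finitely many threshold comparisons, and ties have limiting probability zero. Its Gaussian FWER bound therefore holds in the limit.

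### 7.2 Lower bounds

**Proposition 7.1.** The Gaussian instances of Theorem 6.4 and Proposition 4.4 are limits in distribution of the statistics $\bar\Phi^{-1}(p_h)$, where the $p_h$ are one-sided Fisher p-values of overlapping patterns. Every true null pattern is exactly independent of the label. Both conclusions hold for these data when the sample is large enough.

*Proof.* Appendix B.5.

## 8 Conclusion

Less useful patterns can be ignored even when patterns overlap, at a price that depends only on the number $k$ of undominated patterns. For threshold procedures, the worst-case price is $k^{3+o(1)}$ under arbitrary Gaussian correlation and $k^{3+2\sqrt2+o(1)}$ under sub-Gaussian marginals alone. Some knowledge of the false nulls or of the dependence is essential, since without it the price is exponential.

The exact exponent for unrestricted procedures remains open, as does the exponent for nonnegative correlations. We have not evaluated the method experimentally.

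## Appendix A: Proof of Theorem 6.2

### A.1 Models (I) and (A)

*Part 1.* Condition on the statistics of the false nulls. Let $U^\circ$ be the set of hypotheses not dominated by any false null that reaches $t$. This set is now fixed. It contains $U_t$ and all dominators of its own members.

Let $V$ consist of the first $k$ members of $U^\circ$ in scan order, or all of them if there are fewer. With probability at least $1-k\bar\Phi(t)$, no true null in $V$ reaches $t$. Assume this.

If $V=U^\circ$, then $D_t$ contains no true null. Otherwise, consider the first $k+1$ members of $U^\circ$. All their dominators lie in $V$. Those that are false nulls are below $t$ by the definition of $U^\circ$, and those that are true nulls are below $t$ by assumption. Hence $|U_t|>k$. ∎

*Part 2.* The $i$-th hypothesis examined by the scan at threshold $t$ is determined by $i-1$ binary outcomes. So the first $k$ examined hypotheses lie in a fixed set of size less than $2^k$. When $|U_t|\le k$, that set contains $D_t$. A union bound finishes the proof. ∎

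### A.2 Model (M)

Put $x=T-t$, $\kappa=2\sqrt k\,e^{-x^2/8}$ and $C=\{|U_T|\le k\}$. If $\Pr[C]\le\kappa$, there is nothing to prove, so assume $\Pr[C]>\kappa$. Define the nonrandom set
$$V=\{h:\Pr[h\in U_T\mid C]\ge1/2\}.$$
Since $\mathbb E[\,|U_T|\mid C]\le k$, we have $|V|\le2k$.

Let $\pi_h=\Pr[Z_h\ge T]$ and $Y=\sum_{h\in V}\pi_h\mathbf 1\{Z_h<t\}$. Because $(T-\mu_h)_++(\mu_h-t)_+\ge x$,
$$\pi_h\Pr[Z_h<t]\le\exp\!\Big(-\tfrac12(T-\mu_h)_+^2-\tfrac12(\mu_h-t)_+^2\Big)\le e^{-x^2/4}.$$
Markov's inequality gives $\Pr[Y\ge\kappa/2]\le4ke^{-x^2/4}/\kappa=\kappa$.

Fix an outcome with $Y<\kappa/2$. We claim that $U_t\subseteq V$ for this outcome. If not, let $h$ be a maximal element of $U_t\setminus V$. Its dominators lie in $U_t$, hence in $V$, and all are below $t$. So $\sum_{h'\succ h}\pi_{h'}\le Y<\kappa/2$.

This is an inequality about the fixed hypothesis $h$. By a union bound, it implies
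$$\Pr[h\notin U_T\mid C]\le\frac{\sum_{h'\succ h}\pi_{h'}}{\Pr[C]}<\frac12 .$$
Thus $h\in V$, a contradiction.

An error therefore requires that $Y\ge\kappa/2$ or that a true null in $V$ reaches $t$. The total probability is at most $\kappa+2ke^{-t^2/2}$. ∎

### A.3 Near-maxima of Lipschitz functions

Let $X$ be a standard Gaussian vector in $\mathbb R^d$. We use two classical results.

- *Logarithmic Sobolev inequality* [8]. For bounded Lipschitz $\varphi$,
$$\operatorname{Ent}(\varphi^2):=\mathbb E[\varphi^2\log\varphi^2]-\mathbb E\varphi^2\log\mathbb E\varphi^2\le2\,\mathbb E|\nabla\varphi|^2 .$$
- *Isoperimetry* [2, 6]. If $A$ is closed, $\rho\ge0$ and $\Pr[X\in A]>\bar\Phi(\rho)$, then $\Pr[\operatorname{dist}(X,A)\le\rho]>1/2$.

**Lemma A.1.** Let $f_1,\dots,f_m$ be 1-Lipschitz functions with $\Pr[f_h(X)\ge u]\le e^{-u^2/2}$ for all $u\ge0$. Let $f_{(1)}\ge f_{(2)}\ge\cdots$ be their ordered values, with $f_{(i)}=-\infty$ for $i>m$. Suppose that $0<\eta<1$, $y>0$, $s\ge y+2$, and that the integer $k\ge1$ satisfies $2\log k\le(1-\eta)(s^2-(y+2)^2)$. Then
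$$\Pr\big[f_{(1)}\ge s,\ f_{(k+1)}\le y\big]\le\frac{32}{\eta^2y^2}+\frac{4\log(1+s^2/2)}{\eta y^2}.$$

*Proof. Step 1: a weighted inequality.* Put $u_h=\min\{(f_h)_+,s\}$. The tail assumption gives
$$\mathbb E e^{u_h^2/2}=1+\int_0^sue^{u^2/2}\Pr[f_h>u]\,du\le1+s^2/2 .$$
By Jensen's inequality, $\mathbb E[g\varphi^2]\le\operatorname{Ent}(\varphi^2)+\mathbb E\varphi^2\log\mathbb Ee^g$ for bounded $g$. Taking $g=u_h^2/2$ and applying the logarithmic Sobolev inequality, we get
$$\mathbb E[u_h^2\varphi^2]\le4\,\mathbb E|\nabla\varphi|^2+2\log(1+s^2/2)\,\mathbb E\varphi^2. \tag{1}$$

*Step 2: test functions.* Define the bounded Lipschitz function
$$\psi(u)=\begin{cases}(u-y-1)_+,&u\le y+2,\\ \exp\!\big(\tfrac{1-\eta}{4}(u^2-(y+2)^2)\big),&y+2\le u\le s,\\ \psi(s),&u\ge s.\end{cases}$$
By assumption, $\psi(s)^2\ge k$. Let $w_h=\psi(f_h)$ and $W=\sum_hw_h^2$, and set
$$\chi=\min\{1,(y+1-f_{(k+1)})_+\},\qquad \varphi_h=\frac{\chi\,w_h}{\sqrt{W+k}} .$$
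Order statistics of 1-Lipschitz functions are 1-Lipschitz, so $|\nabla\chi|\le1$. Also $\sum_h\varphi_h^2\le1$.

*Step 3: the gradient bound.* Almost everywhere,
$$|\nabla w_h|^2\le\tfrac14(1-\eta)^2u_h^2w_h^2+\mathbf 1\{f_h>y+1\}.$$
Where $\chi>0$, at most $k$ of these indicators are nonzero.

The map $w\mapsto w/\sqrt{|w|^2+k}$ has Jacobian
$$\frac1{\sqrt{|w|^2+k}}\Big(I-\frac{ww^\top}{|w|^2+k}\Big),$$
whose operator norm is at most $(|w|^2+k)^{-1/2}$. Using $|p+q|^2\le(1+\eta)|p|^2+(1+1/\eta)|q|^2$, we obtain
$$\begin{aligned}
4\sum_h|\nabla\varphi_h|^2&\le4(1+\eta)\,\chi^2\,\frac{\sum_h|\nabla w_h|^2}{W+k}+4(1+1/\eta)\\
&\le(1+\eta)(1-\eta)^2\sum_hu_h^2\varphi_h^2+4(1+\eta)+4(1+1/\eta)\\
&\le(1-\eta)\sum_hu_h^2\varphi_h^2+16/\eta .
\end{aligned}\tag{2}$$

*Step 4: conclusion.* Apply (1) to each $\varphi_h$, sum over $h$, and insert (2). This yields
$$\eta\;\mathbb E\sum_hu_h^2\varphi_h^2\le16/\eta+2\log(1+s^2/2).$$
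On the event in the lemma, $\chi=1$ and $W\ge\psi(s)^2\ge k$, so $\sum_h\varphi_h^2\ge1/2$. Moreover, $u_h\ge y$ wherever $\varphi_h\ne0$. The left side is therefore at least $\eta y^2/2$ times the probability of the event. ∎

### A.4 Model (G)

Write $Z_h=\mu_h+\langle v_h,X\rangle$ with $|v_h|=1$. Put $t=s+\rho$ and $T=2s-y+3\rho$. For $h\in H_0$, define
$$f_h=\min\{Z_h,\ 2t-M_h\}.$$
This function is 1-Lipschitz in $X$. It satisfies the tail assumption of Lemma A.1 because $f_h\le Z_h$ and $\mu_h\le0$.

If $h\in D_t\cap H_0$, then $f_h\ge t$. If $f_h>y-\rho$, then $M_h<2t-y+\rho=T$, so $h\in U_T$. The event defining $e(k,t,T)$ is therefore contained in the closed set
$$A=\{f_{(1)}\ge s+\rho,\ f_{(k+1)}\le y-\rho\}.$$
The $\rho$-neighborhood of $A$ lies in $\{f_{(1)}\ge s,\ f_{(k+1)}\le y\}$, which has probability at most $1/2$ by Lemma A.1. Isoperimetry gives $\Pr[X\in A]\le\bar\Phi(\rho)$. ∎

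### A.5 The FWER of Algorithm 1

Let $(\tau,B)$ be safe and write $\lambda=\lambda_k$. We show that $e(k,\tau\lambda,B\lambda)\le k^{-c}$ for some $c>0$ and all large $k$, uniformly over partial orders and over the model.

In (I), the bound is $k^{1-\tau^2}$. In (M), it is $2k^{1-\tau^2}+2k^{1/2-(B-\tau)^2/4}$. All these exponents are negative.

In (G), choose $\epsilon\in(0,\tau-1)$ and $\bar y>0$ such that
$$\bar y^2<(\tau-\epsilon)^2-1,\qquad 2\tau+\epsilon-\bar y\le B .$$
This is possible because $B>2\tau-\sqrt{\tau^2-1}$. Take $s=(\tau-\epsilon)\lambda$, $y=\bar y\lambda$, $\rho=\epsilon\lambda$, and a small fixed $\eta$. The conditions of part 4 hold for large $k$, and the resulting bound is $\bar\Phi(\epsilon\lambda)\le k^{-\epsilon^2}$.

A union bound over the stages shows that the FWER is at most $\sum_{j\ge j_0}2^{-cj}$. This is at most $\alpha$ for large $j_0$. ∎

## Appendix B: Other Proofs

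Throughout, $\lambda=\lambda_k$. We use the fact that the maximum of $L$ independent standard normals is $\sqrt{2\log L}+o_P(1)$.

### B.1 Proof of Theorem 6.4

We first check that the displayed event forces an error. If $\hat t\le a\lambda$, this is immediate. If $\hat t>a\lambda$, take a true null $h\in D_{a\lambda}$. The guarantee gives $r\in D_{\hat t}$ with $r\succeq h$. Since $Z_r>a\lambda>M_h$, we must have $r=h$.

**The case $a<1$.** Take $k$ incomparable independent $N(0,1)$ true nulls. Their maximum exceeds $a\lambda$ with probability tending to one. This instance lies in all three models. In (I), there is no other case to treat.

**Model (G), with $1\le a\le b<\beta_G(a)$.** Define
$$g(S)=S^2-(2S-b)_+^2 .$$
For $S<1$, clearly $g(S)<1$. For $1\le S\le a$, we have $2S-b>\sqrt{S^2-1}$, so again $g(S)<1$. Fix $\delta>0$ with $\delta+\max_{[0,a]}g<1$, and put
$$L=\lfloor k^\delta\rfloor,\qquad \ell=\sqrt{2\log L},\qquad J=\lfloor a^2/\delta\rfloor+1 .$$

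For $d=1,\dots,J$, let $\mathcal F_d$ be a separate copy of the set of words of length $1,\dots,d$ over $L$ letters. A word dominates its proper extensions in the same copy, and there are no other relations.

Give each word $u$ an independent standard normal $\xi_u$. For $v\in\mathcal F_d$ of length $j$, set
$$\varepsilon_v=\frac1{\sqrt j}\sum_{u\succeq v}\xi_u,\qquad
Z_v=\begin{cases}2\sqrt j\,\ell-1-\varepsilon_v,&j<d,\\ \varepsilon_v,&j=d.\end{cases}$$
This is an instance of (G). For large $k$, its true nulls are the words of length $d$ in $\mathcal F_d$.

*Every threshold errs.* In $\mathcal F_d$, build a word greedily by always appending the letter with the largest $\xi$. Its prefix of length $j$ has $\varepsilon=\sqrt j\,\ell+o_P(1)$. The full word $v$ is a true null, and
$$Z_v=\sqrt d\,\ell+o_P(1),\qquad M_v\le\sqrt{d-1}\,\ell-1+o_P(1),$$
with $M_v=-\infty$ when $d=1$.

With probability tending to one, $v$ therefore belongs to $D_t$ for all
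$$t\in\big[\sqrt{d-1}\,\ell-\tfrac12,\ \sqrt d\,\ell-\tfrac12\big],$$
and for all smaller $t$ as well when $d=1$. Since $J\delta>a^2$, these intervals cover $(-\infty,a\lambda]$ for large $k$.

*Few words are undominated.* Each copy has $L$ words of length one. For $1\le j<d$, a word of length $j+1$ is in $U_{b\lambda}$ only if its prefix of length $j$ is below $b\lambda$. The expected number of such words is at most
$$L^{j+1}\exp\!\Big(-\tfrac12\big(2\sqrt j\,\ell-1-b\lambda\big)_+^2\Big)=k^{\delta+g(\sqrt{j\delta})+o(1)} .$$
Since $\sqrt{j\delta}\le a$, this is $o(k)$. There are boundedly many pairs $(j,d)$, so Markov's inequality completes the proof.

**Model (M), with $1\le a\le b<1+\sqrt2$.** Choose $\tau\in(0,1)$ with $b<\tau+\sqrt2$, an integer $D>2a^2$, and a prime $q\in[\sqrt k/4,\sqrt k/2]$. The hypotheses are:

- the $q^2$ points of $\mathbb F_q^2$;
- the $q^D$ polynomials over $\mathbb F_q$ of degree less than $D$, each dominated by the points of its graph;
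- $\lfloor k/4\rfloor$ isolated hypotheses.

Put $\nu=\tau\lambda+z_{1/q}=(\tau+1/\sqrt2+o(1))\lambda$. Draw a polynomial $f^*$ uniformly. Given $f^*$, draw all statistics independently, as follows.

- A point is $N(\nu,1)$ conditioned to be below $\tau\lambda$ if it lies on the graph of $f^*$, and conditioned to be at least $\tau\lambda$ otherwise.
- A polynomial is $N(0,1)$ conditioned to be at least $z_{q^{-D}}$ if it equals $f^*$, and conditioned to be below $z_{q^{-D}}$ otherwise.
- An isolated hypothesis is $N(0,1)$.

Each point lies on the graph of $f^*$ with probability $1/q$. Hence the points are marginally $N(\nu,1)$. All other statistics are marginally $N(0,1)$, and these are the true nulls.

For large $k$, we have $z_{q^{-D}}=(\sqrt{D/2}+o(1))\lambda>a\lambda$. So $f^*\in D_t$ whenever $\tau\lambda\le t\le a\lambda$. With probability tending to one, an isolated null reaches $\tau\lambda$, which handles every $t\le\tau\lambda$.

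Since $b-\tau-1/\sqrt2<1/\sqrt2$, a point off the graph of $f^*$ reaches $b\lambda$ with probability at least $k^{-1/2+c}$, for some $c>0$. Every $f\ne f^*$ has at least $q-D$ such dominators. It is therefore undominated with probability at most $\exp(-(q-D)k^{-1/2+c})$.

By a union bound, with probability tending to one no such $f$ is undominated. Then $|U_{b\lambda}|\le q^2+1+k/4\le k$. ∎

### B.2 Proof of Theorem 6.5

Choose $0<y<d<1$ and $w>0$ such that
$$d^2+y^2>a^2,\qquad w^2+y^2<d^2,\qquad b<w+d-y .$$
Such values are obtained by perturbing $(y,d,w)=(\sqrt{a^2-1},\,1,\,\sqrt{2-a^2})$. Put
$$\nu=(w+d)\lambda,\qquad c=d/\sqrt{d^2+y^2},\qquad L=\lfloor k^{y^2}\rfloor .$$

Take $\lfloor k/2\rfloor$ independent blocks. In each block, one parent with statistic $W$ dominates $L$ children. The children have statistics
$$c(\nu-W)+\sqrt{1-c^2}\,\xi_i,$$
where the $\xi_i$ are standard normals, independent of each other and of $W$. A block has one of two types.

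- *Type 0:* $W\sim N(0,1)$. The parent is a true null and the children are not.
- *Type 1:* $W\sim N(\nu,1)$. The children are true nulls and the parent is not.

The correlation matrix does not depend on the types. Draw the types independently, with odds $k^{w^2-d^2}$ for type 0.

Given $W$, the children have the same law under both types. So the types are independent given $Z$, and the posterior odds of type 0 in a block are
$$k^{w^2-d^2}\,e^{-\nu W+\nu^2/2}=e^{-\nu(W-w\lambda)} .$$

Call a block *ambiguous* if $W\in[w\lambda,\,w\lambda+1/\nu]$ and some child reaches $a\lambda$. The first condition has probability at least $k^{-d^2-o(1)}$. Given it, the largest child is
$$\big(cd+\sqrt{1-c^2}\,y+o_P(1)\big)\lambda=\big(\sqrt{d^2+y^2}+o_P(1)\big)\lambda,$$
which exceeds $a\lambda$ with probability tending to one. Since $d<1$, the number $N$ of ambiguous blocks tends to infinity in probability.

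The expected number of children in $U_{b\lambda}$ is at most
$$kL\big(k^{w^2-d^2}+k^{-(w+d-b)^2}\big)=o(k).$$
Hence $|U_{b\lambda}|\le k$ with probability tending to one. On that event, the guarantee forces a report in every ambiguous block.

In an ambiguous block, each type has posterior probability at least $1/(1+e)$. Whichever hypothesis is reported there is a true null with at least this probability. Given $Z$ and the procedure's randomness, the probability of no error is thus at most $(e/(1+e))^N$.

So the FWER averaged over the types tends to one. Some assignment of types has FWER at least this average. ∎

### B.3 Proof of Theorem 6.6

Take $k-1$ incomparable top hypotheses. For each subset $S$ of them of size $\lfloor(k-1)/2\rfloor$, add a hypothesis $h_S$ dominated exactly by the members of $S$. The number of these subsets is $N\ge2^{k-1}/k$, so $z_{1/N}\ge t$.

Draw $S^*$ uniformly. Given $S^*$, draw the statistics independently, as follows.

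- Top hypotheses in $S^*$ are $N(0,1)$, and the other top hypotheses equal $T$.
- $Z_{h_S}$ is $N(0,1)$ conditioned to be at least $z_{1/N}$ if $S=S^*$, and conditioned to be below $z_{1/N}$ otherwise.

Every $S\ne S^*$ contains a top hypothesis outside $S^*$, so $|U_T|\le k$ always. Since $Z_{h_{S^*}}\ge t$, the guarantee forces the procedure to report $h_{S^*}$ or a member of $S^*$.

The unconditional law is in (A) with $H_0=\{h_S\}_S$. So the first outcome has probability at most $\alpha$. The law given $S^*=S$ is in (A) with $H_0=S$. So the second outcome also has probability at most $\alpha$. Hence $1\le2\alpha$, a contradiction. ∎

### B.4 Proof of Proposition 4.4

For continuous p-values, SPUR works as follows [15, Section 5.2]. Let $H_i$ be the candidate set at step $i$, and let $p_{(i)}$ be its smallest p-value. SPUR rejects the corresponding hypothesis if
$$p_{(i)}|H_i|+\sum_{j<i}p_{(j)}\big(|H_j|-|H_{j+1}|-1\big)\le\alpha, \tag{3}$$
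and it stops otherwise. After a rejection, it removes that hypothesis and all less useful ones.

Let $P_h=\bar\Phi(M_h)$. While $h$ is a candidate, so are all its dominators. Hence each remaining or discarded hypothesis contributes at most $\min\{p_{(i)},P_h\}$ to (3). It follows that if $\sum_h\min\{\sigma,P_h\}\le\alpha$, SPUR does not stop while a candidate with p-value at most $\sigma$ remains.

Use $\mathcal F_1\cup\mathcal F_2$ from B.1, with $L\to\infty$, and take $\sigma=\bar\Phi(\sqrt2\,\ell-\tfrac12)=L^{-2+o(1)}$. Splitting according to whether a parent is below $3\ell/2$, we get
$$\mathbb E\sum_h\min\{\sigma,P_h\}\le2L\sigma+L^2\Big(\sigma\,\bar\Phi(\ell/2-1)+\bar\Phi(3\ell/2)\Big)=L^{-1/4+o(1)} .$$

With probability tending to one, the greedy null word of $\mathcal F_2$ has p-value at most $\sigma$, and its parent has a larger p-value. So SPUR rejects the null word.

The parent has p-value $p=\bar\Phi(\ell-1+o_P(1))$, which satisfies $p\to0$ and $Lp\to\infty$ in probability. If SPUR reaches it, then $(1-o_P(1))L$ members of $\mathcal F_1$ are still candidates, so (3) fails. The null word therefore remains in the dominating subset. ∎

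### B.5 Proof of Proposition 7.1

Fix one of the forest instances. The instance for $a<1$ is $\mathcal F_1$ with $L=k$.

Take $n$ transactions from each class. Use one categorical attribute, with a category for each word and one residual category. In the negative class, each word has a small probability $\omega$. In the positive class, a word of length $j$ in $\mathcal F_d$ has probability $\omega+\theta_{d,j}\sqrt{2\omega/n}$, where
$$\sum_{i\le j}\theta_{d,i}=\sqrt j\,\big(2\sqrt j\,\ell-1\big)\quad(j<d),\qquad \sum_{i\le d}\theta_{d,i}=0 .$$

For a word $v\in\mathcal F_d$ of length less than $d$, the pattern is "the category is a prefix of $v$", where $v$ counts as its own prefix. For a word of length $d$, the pattern is the negation of that statement. The latter patterns have equal probability in the two classes, so they are exactly independent of the label.

Let $\zeta_u$ be $\sqrt{n/(2\omega)}$ times the difference between the class frequencies of category $u$. As $n\to\infty$, the vector $\zeta$ converges to $N(\theta,\ I-\omega\mathbf 1\mathbf 1^\top)$.

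By the normal approximation to the hypergeometric law, a word of length $j$ has
$$\bar\Phi^{-1}(p_v)=\pm\frac{\sum_{u\succeq v}\zeta_u}{\sqrt{j(1-j\omega)}}+o_P(1),$$
with the minus sign for the negated patterns. Put $\xi=\theta-\zeta$ and let $\omega\to0$ after $n\to\infty$. This gives exactly the statistics of B.1.

Up to null sets, the failure events in B.1 and B.4 contain open sets of the required probability. They therefore persist for small $\omega$ and large $n$. Tarone's adjustment has no effect in this limit, because all minimal attainable p-values tend to zero. ∎
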